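# Learning Invertible Context-Free Grammars from Positive Structural Examples in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara showed that context-free grammars which are both *invertible* and *reset-free* can be identified in the limit from their unlabelled derivation trees. We show that reset-freeness is unnecessary, and that polynomially many examples suffice, when the examples are drawn at random and the production weights have been slightly perturbed. The productions themselves are arbitrary. Our algorithm runs in polynomial time, asks no queries, and needs no separation or rank assumption. With high probability it outputs a grammar, no larger than the target, which generates only correct structures and approximates the target distribution. If every production is used with inverse polynomial probability, the output is structurally equivalent to the target. Every ε-free context-free grammar has a structurally equivalent invertible grammar, so the structure to be learned is unrestricted. For unambiguous grammars in Chomsky normal form whose nonterminals have disjoint languages, an inverse polynomial fraction of the brackets suffices.

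## 1 Introduction

We study the problem of learning a context-free grammar, together with the structure it assigns to sentences, from positive examples. An example is a *structural description*: a derivation tree with its nonterminal labels erased. Sakakibara [17], extending the work of Angluin [1], gave an algorithm RC which identifies *reversible* grammars in the limit from such examples. These are the grammars in which the right side of a production determines its left side (invertibility), and no two productions differ in just one nonterminal of the right side (reset-freeness).

This leaves two difficulties. First, although every context-free language has a reversible grammar, that grammar need not have the intended structure. By Gold's argument [10], no algorithm identifies all context-free structures from arbitrary positive presentations. Second, RC is efficient only in terms of the size of its sample. It may need exponentially many random examples before it generalizes at all (Section 6.1). Drawing examples at random does not by itself solve the problem, since stochastic invertible grammars can express parity with noise (Section 6.2).

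In this paper we overcome both difficulties in the setting of smoothed analysis [19]. An adversary chooses any invertible grammar and any weights for its productions. Each weight is then multiplied by an independent random factor, which may be inverse polynomially close to 1. This changes the frequencies of the structural descriptions, but not the set of them. We prove that this set, and the distribution on it, can then be learned in polynomial time (Theorem 3). To our knowledge, all earlier polynomial bounds for the full class of context-free structures require queries.

The perturbation does not simply make all nonterminals easy to tell apart. Two nonterminals may differ only through a distant sibling which the learner cannot yet recognize. Nor can the learner postpone doubtful merges, since its classes of subtrees would then become exponentially rare. The main step of the proof shows that two nonterminals which the learner cannot separate are each used in essentially one way, beside a sibling that it has identified. Thus uncertainty travels along single paths of a tree, and two uncertain values are never combined. Uncertainty of this kind can be resolved with a table of polynomial size.

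We also apply the method to partially bracketed sentences (Theorem 15). Related work is discussed in Section 7.

## 2 Basic Definitions

For a tree $t$, let $|t|$ be its number of nodes. For a node $u$, let $t/u$ be the subtree at $u$, and let $t\backslash u$ be the *co-subtree* obtained by replacing that subtree with a hole $\square$. We write $c\#t$ for the result of filling the hole of $c$ with $t$, and extend this notation to sets. The parent of $u$ is $u^+$. We write $u\parallel v$ if the nodes are distinct and neither is an ancestor of the other.

**Definition** A *grammar* $G=(N,\Sigma,P,N_0)$ is an ε-free context-free grammar without useless symbols and with a nonempty set $N_0\subseteq N$ of start symbols. Its size is $|G|=|N_0|+\sum_{A\to\alpha\in P}(1+|\alpha|)$. A *structural description* is a derivation tree from a start symbol with every internal label replaced by $\sigma$. The set of these is $K(G)$. Grammars with the same structural descriptions are *structurally equivalent*. A grammar is *invertible* if no two productions have the same right side.

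**Proposition 1 ([13])** *Every grammar is structurally equivalent to an invertible grammar.*

This is the subset construction, and it may enlarge the grammar exponentially. Our bounds and our perturbation refer to the invertible grammar.

**Definition** A *weighting* gives a positive weight to each production and each start symbol. A random derivation chooses a start symbol, and then a production for each nonterminal, with probabilities proportional to the weights of the available choices. The weighting is *$\Lambda$-bounded* if the derivation tree from each nonterminal has expected size at most $\Lambda$.

We reduce the problem to trees of rank at most two. Rewrite each $\sigma(t_1,\dots,t_k)$ as $\sigma(t_1\circ\cdots\circ t_k)$, where $\circ$ is a binary symbol associating to the left, and put a unary symbol $\top$ above the root. This encoding is injective.

**Definition** The *tree automaton* $\mathcal G$ of a weighted invertible grammar has the following rules. Here $[X]=X$ for a single symbol $X$, and $\alpha X$ in the third rule ranges over the prefixes of right sides of length at least two.

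$$S\to\top(A)\ \ (A\in N_0),\qquad A\to\sigma([\alpha])\ \ (A\to\alpha\in P),$$
$$[\alpha X]\to\circ([\alpha],X),\qquad a\to a\ \ (a\in\Sigma).$$

The left sides are the *states*. Rules of the first two kinds inherit their weights and probabilities $p_r$ from $G$. The others have probability 1.

There are at most $2|G|$ rules. A right side determines its rule, and all rules of a state have the same root symbol. Hence the sets $K_A$ of trees derived from the states $A$ are pairwise disjoint. We call a tree of $K_A$ *generated*, and call $A$ its *state*. Each node of a generated tree has a unique state and rule.

Let $\mathbf P_A$ and $\mathbf E_A$ refer to a random tree derived from $A$, with the subscript omitted for $A=S$. Let $e_A$ and $e_r$ be the expected numbers of nodes with state $A$ and with rule $r$ under $\mathbf P$. Thus $e_r=e_Ap_r$ if $A$ is the left side of $r$.

**Lemma 2** *For a bounded weighting and each state $A$, there is a distribution $\mu_A$ on co-subtrees such that, whenever the sums converge absolutely,*

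$$\mathbf E\sum_{u\text{ of state }A}T(t\backslash u)\,Y(t/u)=e_A\cdot\mathbf E_{\mu_A}T\cdot\mathbf E_AY .$$

*Proof.* For $t'\in K_A$, the rules of $c\#t'$ outside $t'$ depend only on $c$ and $A$. So $\mathbf P(c\#t')=o_A(c)\mathbf P_A(t')$ for some function $o_A$. Summing gives $\sum_c o_A(c)=e_A$. Take $\mu_A=o_A/e_A$. Q.E.D.

**Definition** The *place* of a non-root node is $\kappa=(f,i,D)$, where the node is the $i$-th child of a node labelled $f$ and its sibling has state $D$. We omit $D$ if $f$ is unary. Let $\lambda_B(\kappa)$ be the $\mu_B$-probability that the hole has place $\kappa$.

Thus $\lambda_B(\kappa)=e_r/e_B$, where $r$ is the rule having $B$ in place $\kappa$. If there is no such rule, we take $e_r=0$.

## 3 Structural Identification from Random Examples

**Definition** A random weighting is *$\phi$-smoothed* if the weights are independent and the logarithm of each has a density bounded by $\phi$.

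For example, multiply arbitrary positive weights by independent uniform factors from $[1,1+\alpha]$, where $\alpha\le1$. The result is $(2/\alpha)$-smoothed. Productions may remain arbitrarily rare.

**Theorem 3** *There is a randomized algorithm SC with the following property. Let $G$ be an invertible grammar with $|G|\le n$ and a $\phi$-smoothed weighting, drawn once. SC receives $n,\Lambda,\phi,\varepsilon,\delta$ and independent random structural descriptions. With probability at least $1-\delta$ over the weighting, the examples and its own choices, if the weighting is $\Lambda$-bounded, then SC halts in time polynomial in $n,\Lambda,\phi,1/\varepsilon,1/\delta$ and outputs a weighted invertible grammar $H$ such that:*

1. *$K(H)\subseteq K(G)$ and $|H|\le|G|$;*
2. *the distributions of structural descriptions of $H$ and $G$ have total variation distance at most $\varepsilon$;*
3. *$K(H)=K(G)$, provided each production and each choice of start symbol is used in a random derivation with probability at least $\varepsilon$.*

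Some proviso of the kind in (3) is unavoidable, since a production that never appears in the sample may contain an unknown terminal.

We first collect all parameters into one.

**Lemma 4** *If the weighting is $\Lambda$-bounded, then $\mathbf E_A|t|^4=O((n\Lambda)^8)$ for every state $A$.*

*Proof.* Every $m_A=\mathbf E_A|t|$ is at most $L=3n\Lambda$. Expand the pending states of a derivation one at a time. The number of steps taken, plus the sum of $m_B$ over the pending states $B$, is a martingale. It starts at a value at most $L$ and has increments of absolute value at most $3L$. If $|t|>k$, it is at least $k$ after $k$ steps. Azuma's inequality gives $\mathbf P_A(|t|>k)\le\exp(-k/(72L^2))$ for $k\ge2L$, and the bound follows. Q.E.D.

Fix a polynomially bounded integer $M\ge\max(1000,2n,\phi,1/\varepsilon,1/\delta)$ which is also at least the bound of Lemma 4. Put

$$\tau_1=M^{-8},\qquad \tau=M^{-25},\qquad \beta=\tau^2,\qquad\gamma=\tau^7 .$$

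We make no attempt to optimize the exponents.

## 4 Condition for Merging States

### 4.1 Coincidences of Frequencies

We first show that if two states take a place with nearly the same probability, then certain counts nearly satisfy a linear identity in individual trees. This is the only use of smoothing.

For states $B\ne B'$ and a place $\kappa$, put $\lambda=\lambda_B(\kappa)$, $\lambda'=\lambda_{B'}(\kappa)$ and $g=\lambda-\lambda'$. Let $r,r'$ be the rules having $B,B'$ in place $\kappa$. Writing $n_r$ and $n_B$ for numbers of occurrences in a tree, with $n_r=0$ if $r$ does not exist, define

$$Z=\frac{n_r-\lambda n_B}{e_B}-\frac{n_{r'}-\lambda'n_{B'}}{e_{B'}} .$$

Call a $\Lambda$-bounded weighting *good* if $\mathbf EZ^2\le M^{12}|g|/\tau$ for all $B,B',\kappa$ with $e_B,e_{B'}\ge\tau$.

**Lemma 5** *The probability that the weighting is $\Lambda$-bounded but not good is at most $M^{-2}$.*

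*Proof.* Write $\partial_s$ for the derivative with respect to the logarithm of the weight of rule $s$. It is zero if $s$ is the only rule of its state. We first bound $\partial_sg$ in terms of $g$.

Fix all weights except the weight $x$ of $s$. Let $m_{AC}$ be the expected number of children of state $C$ of a node of state $A$. At a bounded weighting this matrix has spectral radius less than 1, and the same holds nearby. There the frequencies are the unique solution of

$$e_C=\mathbf 1[C=S]+\sum_Ae_Am_{AC}.$$

Only one row of the matrix depends on $x$, and its entries are ratios of linear polynomials with a common denominator. By Cramer's rule, each $e_C$ is a ratio of polynomials in $x$ of degree at most 1. Hence $g$ is a ratio of polynomials of degree at most 6, whose coefficients depend only on the other weights.

Unless $g$ vanishes identically, $\partial_sg/g$ is therefore a sum of at most 12 terms $\pm x/(x-z)$, where $z$ is a complex zero or pole. The inequality $|x-z|\le M^{-8}x$ confines $\log x$ to an interval of length at most $3M^{-8}$. There are at most $3M^4$ choices of $(B,B',\kappa,s)$. So, outside an event of probability at most $108\phi M^{-4}\le M^{-2}$, a bounded weighting satisfies

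$$|\partial_sg|\le M^9|g|\quad\text{for all }B,B',\kappa,s.\tag{1}$$

Now fix such a weighting, and suppose $e_B,e_{B'}\ge\tau$. Write $Z=\sum_sc_sn_s$, where $|c_s|\le2/\tau$. Put $z_A=\mathbf E_AZ$, so that $z_S=0$. For a rule $s:A\to f(B_1,\dots,B_k)$, put

$$\Delta_s=c_s+z_{B_1}+\dots+z_{B_k}-z_A .$$

Then $|\Delta_s|\le8M/\tau$, and $\sum_sp_s\Delta_s=0$ over the rules of any one state. By telescoping, $Z=\sum_s\Delta_sn_s$ on $K_S$. As a derivation is generated, these terms are bounded martingale differences, and their expected number is finite. Hence

$$\mathbf EZ^2=\sum_se_s\Delta_s^2 .$$

Hold the function $Z$ fixed and differentiate its expectation. The definition of $Z$ and the quotient rule give $\partial_s\mathbf EZ=\partial_sg$. On the other hand,

$$\mathbf EZ=\sum_Ae_A\sum_{s'\text{ a rule of }A}p_{s'}\Delta_{s'},$$

and the inner sums vanish at the given weighting. So $\partial_s\mathbf EZ=e_s\Delta_s$. It follows from (1) that

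$$\mathbf EZ^2=\sum_s\Delta_s\,\partial_sg\le 8M^{11}|g|/\tau\le M^{12}|g|/\tau .$$

Q.E.D.

From now on the weighting is good. This property does not refer to the learner, so the following lemmas apply to tests chosen adaptively.

### 4.2 Anchors and Profiles

For sets of trees $X$ and $V$, let $F(X)$ be the expected number of nodes $u$ of a random example with $t/u\in X$. Let $F(X,V)$ be the expected number of ordered pairs $u\parallel v$ with $t/u\in X$ and $t/v\in V$.

**Definition** A set $U$ is an *anchor* for a state $B$ if $F(U)\ge\tau$ and every generated tree in $U$ has state $B$. A *pool* $\mathcal U$ is any finite family of sets of trees. A state is *anchored* if the pool contains an anchor for it. A place is *anchored* if it is unary or its sibling state is anchored.

If $U$ is an anchor for $B$, then $F(U)=e_B\mathbf P_B(U)$. So $e_B\ge\tau$ and $\mathbf P_B(U)\ge\tau/M$. The learner will not know which members of its pool are anchors.

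**Definition** The *frames* of a pool are $\square$, $\sigma(\square)$, $\top(\square)$, $\circ(\square,U)$ and $\circ(U,\square)$ for $U\in\mathcal U$. The *profile* of a set $X$ with $F(X)>0$ is the vector of all ratios

$$\frac{F(c\#X)}{F(X)},\qquad\frac{F(c\#X,\;c'\#U)}{F(X)}\qquad(c,c'\text{ frames},\ U\in\mathcal U).$$

The profile of a state $B$ is the profile of $K_B$.

Each numerator has the form $\mathbf E\sum_{u:\,t/u\in X}T(t\backslash u)$. By Lemma 2, every anchor for $B$ has the profile of $B$.

**Lemma 6** *Let $B\ne B'$ be anchored states whose profiles differ by at most $\gamma$ in every coordinate. Then for every anchored place $\kappa$,*

$$|\lambda-\lambda'|\le\beta\qquad\text{and}\qquad\min(\lambda,1-\lambda)\le\beta .$$

*Proof.* Put $a=\tau/M$ and $\zeta=2\gamma/(\tau a^3)$. Define three functions on nodes:

- $I(u)$ is 1 if $u$ has place $\kappa$, and 0 otherwise.
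- $\psi(u)$ is $1/e_B$ at state $B$, $-1/e_{B'}$ at state $B'$, and 0 elsewhere.
- $\chi(u)$ is $1/e_B$ at rule $r$, $-1/e_{B'}$ at rule $r'$, and 0 elsewhere.

The difference between the two profiles in the coordinate given by $T$ is $\mathbf E\sum_u\psi(u)T(t\backslash u)$.

Choose an anchor $U_C\in\mathcal U$ for each anchored state $C$. Let $c$ be the frame corresponding to $\kappa$, with $U_D$ as its sibling if $\kappa$ is binary. Given the rest of a derivation, subtrees at pairwise incomparable nodes are independent and have the laws of their states. So replacing a condition $t/v\in U_C$ by the condition that $v$ has state $C$ divides the expectation by $\mathbf P_C(U_C)\ge a$.

We apply this to the coordinate $F(c\#X)/F(X)$, and to the coordinates with first frame $\square$ or $c$ and second argument $U_B$, $U_{B'}$, $c\#U_B$ or $c\#U_{B'}$. At most three replacements are needed in each. We obtain $|g|\le\gamma/a\le\beta$, and that each of

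$$\mathbf E\sum_{u\parallel v}\psi(u)\psi(v),\qquad \mathbf E\sum_{u^+\parallel v}\psi(u)I(u)\psi(v),\qquad \mathbf E\sum_{u^+\parallel v}\psi(u)I(u)\chi(v)\tag{2}$$

has absolute value at most $\zeta$. Moreover, if $\kappa$ is binary and $|Y(t')|\le|t'|/\tau$, then

$$\Big|\mathbf E\sum_u\psi(u)I(u)\,Y(\text{sibling subtree of }u)\Big|=|g\,\mathbf E_DY|\le\zeta.\tag{3}$$

Let $N_0,N_1,N_2$ be the expectations of the sums over $u\parallel v$ of $\psi(u)\psi(v)$ multiplied by $1$, $I(u)$ and $I(u)I(v)$ respectively. Then $|N_0|\le\zeta$. In $N_1$, either $u^+\parallel v$ or $v$ lies in the sibling subtree of $u$. So (2) and (3) give $|N_1|\le2\zeta$. In $N_2$, the nodes have the same place, hence different parents. Either $u^+\parallel v^+$, or the parent of one lies in the sibling subtree of the other. Since $\chi$ at a node is the sum of $\psi I$ over its children, $|N_2|\le3\zeta$.

Now write $Z=\sum_u\psi(u)w(u)$, where $w=I-\lambda$ at state $B$ and $w=I-\lambda'$ at state $B'$. Expand $\mathbf EZ^2$ over pairs $(u,v)$.

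- The pairs with $u=v$ contribute $\lambda(1-\lambda)/e_B+\lambda'(1-\lambda')/e_{B'}\ge\lambda(1-\lambda)/M$.
- If $u$ is a proper descendant of $v$, then $\psi(u)w(u)$ is determined by $t/v$. Also $w(v)$ depends only on the state and co-subtree of $v$, and has mean zero for each state. By Lemma 2, these pairs and their reverses contribute zero.
- For the pairs $u\parallel v$, replacing $\lambda'$ by $\lambda$ changes the total by at most $2|g|M/\tau^2\le\zeta$. The total then becomes $N_2-2\lambda N_1+\lambda^2N_0$, which has absolute value at most $8\zeta$.

As the weighting is good,

$$\lambda(1-\lambda)\le M(\mathbf EZ^2+9\zeta)\le M^{14}\gamma/\tau^2+18M^4\gamma/\tau^4\le\beta/2 .$$

Q.E.D.

### 4.3 Colours and Tags

Fix a pool and an offset $\theta\in[0,\gamma)$. The *colour* $\operatorname{col}(B)$ of a state consists of its root symbol and the integers $\lfloor(y+\theta)/\gamma\rfloor$, for the coordinates $y$ of its profile. A colour is *mixed* if at least two anchored states have it, and those states are then also called mixed. An unmixed anchored state is determined, among anchored states, by its colour.

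Let $B$ be mixed and let $\kappa$ be anchored. By Lemma 6, either $\lambda_B(\kappa)\le\beta$ or $\lambda_B(\kappa)\ge1-\beta$. In the second case we call $\kappa$ the *main place* of $B$, and write $\operatorname{up}(B)$ for the left side of the corresponding rule. A main place is unique if it exists. By Lemma 6 it is shared by all anchored states of the same colour.

The *pattern* of a rule $A\to f(B_1,\dots,B_k)$ is $(f,\operatorname{col}(B_1),\dots,\operatorname{col}(B_k))$. A pattern is *heavy* if the rules with that pattern and with all $B_i$ anchored satisfy $\sum e_r\ge\tau$.

**Lemma 7**

1. *The sibling state in a main place is not mixed.*
2. *A sequence $B,\operatorname{up}(B),\operatorname{up}(\operatorname{up}(B)),\dots$ never repeats a state.*
3. *Let $(f,q_1,\dots,q_k)$ be heavy, and let each $B_i$ be an anchored state of colour $q_i$. Then $f(B_1,\dots,B_k)$ is the right side of a rule. At most one position holds a mixed state, and that state is in its main place.*

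*Proof.* (1) Suppose $B\neq B'$ have the main place $(\circ,i,D)$. Then $D$ takes each of the anchored places $(\circ,3-i,B)$ and $(\circ,3-i,B')$ with probability at least $(1-\beta)\tau/M>\beta$. If $D$ were mixed, it would have two main places.

(2) Suppose $B$ lies on a cycle. By repeated use of Lemma 2, the hole has depth at least $j$ with $\mu_B$-probability at least $(1-\beta)^j$. The depths of the nodes of $t$ sum to at most $|t|^2$. So $M\ge\mathbf E|t|^2\ge\tau(1-\beta)/\beta$, which is false.

(3) Some rule with this pattern and an anchored right side has $e_r\ge\tau/M>\beta M$. A mixed state on its right side is therefore in its main place, and by (1) it has no mixed sibling. The unmixed states of this rule equal the corresponding $B_i$. The mixed one, if any, can be replaced by the corresponding $B_i$, since they have the same main place. Q.E.D.

**Definition** A *tag* is a pair $(h,\ell)$, where $h$ is a pattern and $0\le\ell<M$. A tree *has* this tag if some node at depth $\ell$ has pattern $h$. The tag is *proper*, with *value* $A_\ell$, if $h$ is the pattern of a rule $A_0\to f(B_1,\dots,B_k)$ with all $B_i$ anchored and unmixed, and $A_{j+1}=\operatorname{up}(A_j)$ is defined for every $j<\ell$. A generated tree is *tame* if all its proper subtrees have anchored states and all its rules have heavy patterns.

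The rule in this definition is determined by $h$, so the value is well defined.

**Lemma 8** *A tame tree has a proper tag, and the value of each of its proper tags is its state.*

*Proof.* Start at the root and move to a mixed child as long as there is one. By Lemma 7(3), each parent on this path has the state obtained by applying $\operatorname{up}$ to the state of its child. By Lemma 7(2), the path has length less than $M$. Its last node gives a proper tag.

Conversely, a node witnessing a proper tag must have the state $A_0$ of the definition. By Lemma 7(3), its successive ancestors have states $A_1,\dots,A_\ell$. Q.E.D.

## 5 Learning Algorithms

We first describe and analyze an algorithm ST for the tree automaton $\mathcal G$. We then apply it to grammars.

### 5.1 The Learning Algorithm ST for Tree Automata

By Lemma 8, some tag of a tame tree determines its state, but the learner does not know which. It therefore examines tags in pairs.

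A *key* is a pair $(h,\{\pi,\pi'\})$, where $h$ is a pattern and $\pi,\pi'$ are tags, possibly equal. A *table* assigns colours to finitely many keys. It colours trees from the frontier to the root as follows.

A tree is *ready* if all its proper subtrees are coloured. Its patterns and tags are then formed from the assigned colours. Its keys consist of its root pattern together with any two of its tags. A ready tree receives colour $q$ if all its keys are in the table and it has a tag $\pi$ such that all its keys containing $\pi$ have colour $q$. Any two tags share a key, so $q$ is unique. For a key $k$, let $X_k$ be the set of trees which are ready under the current table and have key $k$.

The last two steps of ST use a finished table and a sample. Only sample trees whose root is coloured contribute nodes, but averages are taken over all trees drawn.

- A pattern is *common* if its average number of occurrences is at least $\tau_1$.
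- For common $h$ and $\ell<2M$, the pair $(h,\ell)$ *predicts* $q$ if at least $9/10$ of the nodes with pattern $h$ have an $\ell$-th ancestor of colour $q$. The 0-th ancestor is the node itself.
- A colour $q$ is *marked* if some $(h,\ell)$ and $(h',\ell')$ both predict $q$, while for some $j\ge1$ the pairs $(h,\ell+j)$ and $(h',\ell'+j)$ predict different colours.
- An example is *retained* if it is coloured and all its patterns are common.
- The *name* of a node in a retained example is the sequence of colours from that node upward, ending with the first unmarked colour.

The algorithm is shown in Figure 1.

> **Input:** $M$ and random trees of $\mathcal G$.
> **Output:** a stochastic tree automaton $\mathcal H$.
> **Procedure:**
>
> 1. Let $\mathcal U$ be empty. Choose $J$ uniformly from $\{1,\dots,M^3\}$.
> 2. Perform $J$ *rounds*, each as follows.
>    - Choose a uniform offset $\theta$ and start with an empty table.
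>    - Repeat at most $M^5$ times, with fresh samples. Estimate $F(X_k)$ for the keys outside the table. If no estimate reaches $2\tau$, leave this loop. Otherwise choose a key $k$ whose estimate does, record $X_k$, and estimate its profile. Enter $k$ with the colour given by its root symbol and this profile.
>    - Add the recorded sets to $\mathcal U$.
> 3. Using the last table and a fresh sample, find the common patterns and the marked colours.
> 4. Draw a fresh sample and label the nodes of its retained trees with their names. Output the rules that appear, weighted by their numbers of occurrences.

Figure 1: The learning algorithm ST

### 5.2 Correctness of ST

For the analysis, imagine that all $M^3$ rounds are performed and that Steps 3 and 4 use round $J$.

**Lemma 9** *With samples of size polynomial in $M$, the following hold with probability at least $1-M^{-2}$.*

1. *Every estimate of $F(X_k)$ has error at most $\tau$.*
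2. *If a recorded set $X_k$ is an anchor for $A$, then $k$ receives the colour $\operatorname{col}(A)$.*
3. *The average counts of Step 3 have error at most $\tau_1/100$.*
4. *In Step 4, the average count of each rule of $\mathcal G$ in retained trees has error at most $\tau$.*

*Proof.* Tables have at most $M^5$ entries and pools have at most $M^8$ members. So polynomially many statistics are relevant to each sample, and they are determined before it is drawn. Each is bounded by $|t|^2$ and thus has variance at most $M$. Chebyshev's inequality and a union bound give any required inverse polynomial accuracy and failure probability. This proves (1), (3) and (4).

A recorded set has $F(X_k)\ge\tau$, so its profile can also be estimated to any inverse polynomial accuracy $\xi$. The offset is independent of the current pool. A given coordinate of a given state therefore lies within $\xi$ of a rounding boundary with probability $O(\xi/\gamma)$. This remains true if $\theta$ is drawn from a grid of spacing at most $\xi$. A union bound, with $\xi$ small enough, proves (2). Q.E.D.

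Call a round *productive* if it adds an anchor for a previously unanchored state. At most $M$ rounds are productive, so round $J$ is productive with probability at most $M^{-2}$. Assume from now on that it is not, and that the conclusions of Lemma 9 hold. The notions of Section 4 refer to the pool at the start of this round and to its offset.

**Lemma 10** *Throughout round $J$, every coloured tree is generated and tame, its state is anchored, and it has the colour of its state. At the end, a random example is uncoloured with probability at most $M^6\tau$.*

*Proof.* We maintain the following invariant. Every key in the table has a heavy root pattern. If it contains a proper tag of value $A$, then $A$ is anchored and the key has colour $\operatorname{col}(A)$.

The invariant implies the first assertion, by induction on height. Indeed, let $t$ be ready, with all its keys in the table. Its root pattern is heavy. By induction and Lemma 7(3), it is generated and tame. By Lemma 8, it has a proper tag whose value is its state $A$. So $A$ is anchored, and all keys of $t$ containing this tag have colour $\operatorname{col}(A)$. Thus $t$ is coloured, and its colour is correct.

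Now let $k$ be the next key entered. The generated members of $X_k$ have correctly coloured children with anchored states, and $F(X_k)\ge\tau$. So the root pattern of $k$ is heavy and these trees are tame. If $k$ contains a proper tag of value $A$, Lemma 8 shows that $X_k$ is an anchor for $A$. As the round is not productive, $A$ was already anchored. Lemma 9(2) gives the correct colour. This preserves the invariant.

Every key of positive frequency is thus built from patterns of rules. There are at most $M$ such patterns, $M^2$ such tags and $M^5$ such keys. At the end, each of these keys is either in the table or has $F(X_k)\le3\tau$. A minimal uncoloured subtree is ready and, by the above, has a key outside the table. Such a subtree occurs with probability at most $3\tau M^5$. Q.E.D.

By the Cauchy–Schwarz inequality,

$$\mathbf E\big[|t|\,\mathbf 1[t\text{ is uncoloured}]\big]\le\sqrt{M^7\tau}\le\tau_1/100.\tag{4}$$

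Let $R$ be the set of values of proper tags $(h,\ell)$ with $h$ common. By Lemmas 8 and 10, all states of a retained example lie in $R$.

The state $S$ is not mixed, as no other state has root symbol $\top$. So a mixed node of a coloured example has a parent, and it is in its main place by Lemma 7(3). Consequently, if $(h,\ell)$ is proper, every node with pattern $h$ in a coloured example has an $\ell$-th ancestor whose state is the value of the tag. This has three consequences:

- The states of $R$ are anchored.
- A proper tag with a common pattern predicts the colour of its value.
- If that value $A$ is mixed, then $(h,\ell+1)$ is proper, with value $\operatorname{up}(A)\in R$.

For $A\in R$, define its *signature* as the sequence of colours of $A,\operatorname{up}(A),\dots$, ending with the first unmixed colour. It is finite by Lemma 7(2).

**Lemma 11** *Every marked colour is mixed. States of $R$ with the same unmarked colour have the same signature.*

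*Proof.* Suppose $(h,\ell)$ predicts an unmixed colour $q$, and let $D$ be the anchored state of this colour. Suppose also that $(h,\ell+j)$ predicts $q'$. Let $x\ge\tau_1$ be the observed average count of $h$.

Let $y$ be the expected number of nodes, in all examples, whose rule has pattern $h$ and whose $\ell$-th ancestor has state $D$. Let $y'$ count those whose $(\ell+j)$-th ancestor also exists and has a state of colour $q'$. Lemma 9(3) and (4) give

$$y\le1.02x,\qquad y'\ge0.9x+0.9x-x-0.03\tau_1\ge0.77x .$$

By Lemma 2, $y'/y$ is the $\mu_D$-probability that the $j$-th ancestor has colour $q'$. It exceeds $1/2$. So $q'$ is determined by $D$ and $j$, and $q$ is not marked.

Next suppose two states of $R$ have colour $q$ but different signatures. Neither signature is a proper prefix of the other, so they disagree at some position $j\ge1$. Take proper tags with common patterns for the two states. Both predict $q$, and their shifts by $j$ predict different colours. So $q$ is marked. Q.E.D.

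For $A\in R$, let $\operatorname{name}(A)$ be its signature cut off after the first unmarked colour. By Lemma 11, this is well defined, and two states of $R$ have equal names exactly when they have equal signatures. Since marked colours are mixed, Step 4 gives each node the name of its state. The start state of $\mathcal H$ is $\operatorname{name}(S)$.

For a rule $r:A\to f(B_1,\dots,B_k)$, put $\rho(r)=e_r/(e_{B_1}\cdots e_{B_k})$. Since $p_r=e_r/e_A$ and $e_S=1$, the probability $\mathbf P(t)$ is the product of $\rho$ over the rules at the nodes of $t$.

**Lemma 12** *Let $r:A\to f(B_1,\dots,B_k)$ occur in a retained example. Let each $B_i'\in R$ have the same name as $B_i$. Then there is a rule $r':A'\to f(B_1',\dots,B_k')$ with $A'\in R$, $\operatorname{name}(A')=\operatorname{name}(A)$ and*

$$1-\beta\le\rho(r')/\rho(r)\le(1-\beta)^{-1}.$$

*Proof.* If $B_i$ is unmixed, then $B_i'=B_i$. If all are unmixed, take $r'=r$. Otherwise, since the pattern of $r$ is heavy, exactly one $B_i$ is mixed, and it is in its main place $\kappa$. This is also the main place of $B_i'$. Take $A'=\operatorname{up}(B_i')$. The signatures of $A$ and $A'$ are obtained by deleting the first colour from equal signatures. Finally, $\rho(r')/\rho(r)=\lambda_{B_i'}(\kappa)/\lambda_{B_i}(\kappa)$. Q.E.D.

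**Theorem 13** *Under the assumptions of this section:*

1. *Every tree derived from a state of $\mathcal H$ is generated by $\mathcal G$, and its labels in $\mathcal H$ are the names of its states. In particular, the set $K(\mathcal H)$ derived from the start state is contained in $K_S$.*
2. *The distribution of $\mathcal H$ is within $1/M$ of $\mathbf P$ in total variation.*
3. *If every rule of $\mathcal G$ occurs in an example with probability at least $1/M$, then $K(\mathcal H)=K_S$.*

*Proof.* Part (1) follows from Lemma 12 by induction on height. Only $S$ has the name of $S$.

Call an example *typical* if it is retained and all its rules occur in retained trees of the sample of Step 4. Typical examples lie in $K(\mathcal H)$. By Lemmas 9 and 10, an example is atypical with probability at most

$$M^6\tau+2M\tau_1+M\tau\le M^{-6}/2 .$$

Under the hypothesis of (3), every rule therefore occurs in a typical example, and its image under naming is a rule of $\mathcal H$. Every derivation of $\mathcal G$ then maps to one of $\mathcal H$. This proves (3).

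For (2), we first show that some probabilities on the rules of $\mathcal H$ approximate $\mathbf P$. For each rule $s$ of $\mathcal H$, choose a rule $r$ in a retained example which maps to it, and put $\omega_s=(1-\beta)\rho(r)$. For $t\in K(\mathcal H)$, let $W(t)$ be the product of $\omega$ over its unique derivation. Let $W$ be zero elsewhere. By Lemma 12,

$$(1-\beta)^{2|t|}\mathbf P(t)\le W(t)\le\mathbf P(t)\qquad(t\in K(\mathcal H)).$$

The total mass of $W$ is thus at most 1 and at least $1-M^{-6}/2-2\beta M\ge1-M^{-6}$. Its normalization $Q$ satisfies $Q\le2\mathbf P$ and $\|Q-\mathbf P\|_1\le2M^{-6}$.

Let $W_x$ be the total weight of the trees derived from a state $x$ of $\mathcal H$. It is finite and positive, since $x$ occurs in a complete derivation. Give the rule $s:x\to f(y_1,\dots,y_k)$ probability $\omega_sW_{y_1}\cdots W_{y_k}/W_x$. By telescoping, these probabilities generate $Q$.

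It remains to compare them with the observed frequencies. Let $\mathbf P'$ be $\mathbf P$ on retained examples and zero elsewhere. Then $\|Q-\mathbf P'\|_1\le3M^{-6}$, and Cauchy–Schwarz gives

$$\sum_t|t|\,|Q(t)-\mathbf P'(t)|\le\sqrt{3M\cdot3M^{-6}} .$$

Let $d_s$ be the expected count of $s$ under $Q$, and let $\hat d_s$ be its average count in Step 4. By Lemma 9(4),

$$\sum_s|d_s-\hat d_s|\le3M^{-5/2}+M\tau\le M^{-2}.$$

Let $d_x,\hat d_x$ be the corresponding sums over the rules of $x$. Couple the derivations of $Q$ and $\mathcal H$ optimally at each node. The probability that they ever differ is at most

$$\sum_x\frac{d_x}2\sum_{s\text{ a rule of }x}\Big|\frac{d_s}{d_x}-\frac{\hat d_s}{\hat d_x}\Big|\le\sum_s|d_s-\hat d_s|\le M^{-2}.$$

The distance from $\mathcal H$ to $\mathbf P$ is therefore at most $M^{-2}+M^{-6}\le1/M$. Q.E.D.

### 5.3 Time Complexity of ST

**Theorem 14** *With probability at least $1-M^{-2}$, ST runs in time polynomial in $M$.*

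*Proof.* ST draws polynomially many examples. By Markov's inequality, their total size is polynomial with the stated probability. A member of the pool is stored as a table and a key. Membership is decided by one pass from the frontier to the root, without consulting any other member. A tree $t$ has at most $|t|$ tags and $|t|^2$ keys. Profiles have polynomially many coordinates, each estimated by counting nodes or pairs of nodes. Steps 3 and 4 also require only counting and comparison. Q.E.D.

### 5.4 The Learning Algorithm SC for Context-Free Grammars

SC encodes its examples, runs ST, and decodes $\mathcal H$. Names include root symbols, so each state of $\mathcal H$ has a single root symbol. The states with symbol $\sigma$ become the nonterminals of $H$, and the $\top$-rules give its start symbols and their weights. Its productions are obtained from the rules $x\to\sigma(y)$ by expanding the $\circ$-states in all possible ways and multiplying the probabilities.

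*Proof of Theorem 3.* The exceptional events of Lemmas 5 and 9, of the choice of $J$, and of Theorem 14 have total probability at most $4M^{-2}\le\delta$. Suppose none occurs.

Every expansion extends to a complete tree derived in $\mathcal H$. By Theorem 13(1), each production of $H$ is therefore the image under naming of a production of $G$, and likewise for start symbols. Hence $|H|\le|G|$. Depth-first search lists the expansions in polynomial time, since it meets no dead ends. Two productions with the same right side and different left sides would give one tree two names. So $H$ is invertible. The remaining assertions follow from Theorem 13, because $1/M\le\varepsilon$. Q.E.D.

### 5.5 Partially Structured Examples

**Definition** A grammar in Chomsky normal form is *string-invertible* if each terminal string has at most one derivation tree, counting trees from all nonterminals. A *$b$-bracketed example* is the sentence of a random derivation, in which the span of each constituent is disclosed independently with probability $b$.

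**Theorem 15** *For string-invertible grammars in Chomsky normal form, Theorem 3 holds with $b$-bracketed examples, where $b$ is known and the time is also polynomial in $1/b$.*

*Proof.* Such a grammar is invertible. Given a table, define a partial parser $T$ by induction on length. The candidates for a string $w$ are $\sigma(a)$ if $w$ is a terminal $a$, and otherwise the trees $\sigma(T(w')\circ T(w''))$ with $w=w'w''$. Let $T(w)$ be the first coloured candidate, if there is one. Dynamic programming computes $T$ in polynomial time.

The *reconstruction* of a tree replaces each maximal proper subtree with root $\sigma$ by $T$ of its yield. We modify ST by letting $X_k$ consist of the trees whose reconstruction is defined, is ready and has key $k$.

Whether a subtree of an example belongs to $X_k$ now depends only on its root symbol, its yield, and the top split of that yield. Three spans $[i,j)$, $[j,l)$, $[i,l)$ form two children and their parent exactly when all three are constituents. Two nodes are incomparable exactly when their spans are disjoint. Each statistic of Step 2 is therefore a sum over tuples of at most 14 spans. Each term is an efficiently computable indicator depending on the sentence and the spans, multiplied by the indicator that these spans are constituents.

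For $d$ distinct spans, replace the latter indicator by $b^{-d}$ times the indicator that all are disclosed. The resulting estimate is unbiased and is at most $b^{-14}|t|^2$. So Lemma 9(1) and (2) hold with polynomial samples. Section 4 applies unchanged, since it allows any pool.

Suppose the invariant of Lemma 10 holds. Every $T(w)$ is then generated, so it is the unique generated tree with root $\sigma$ and yield $w$. Conversely, by induction on length, every coloured tree with root $\sigma$ equals $T$ of its yield. Thus the modified and original sets $X_k$ have the same generated members, and the proof of Lemma 10 continues to the next step.

Finally, the hidden tree of a sentence $w$ is coloured exactly when $\top(T(w))$ is defined and coloured. In that case the two trees are equal. Steps 3 and 4 inspect only coloured examples, so they can be carried out unchanged. Q.E.D.

## 6 Examples

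### 6.1 A Reversible Grammar

Let $G_m$ have start symbol $A_{2m}$ and productions

$$A_0\to c,\qquad A_i\to A_{i-1}\,a\mid A_{i-1}\,b\quad(1\le i\le2m),$$

with independent uniform weights from $[1,2]$. This grammar is reversible, and each production is used with probability at least $1/3$. By Theorem 3, SC identifies its structure in polynomial time.

**Proposition 16** *On $k$ random examples of $G_m$, RC outputs a grammar whose structural descriptions are exactly those examples, with probability at least $1-k^2(2/3)^m$.*

*Proof.* Write the sentences as $cu_jv_j$ with $|u_j|=|v_j|=m$. With the stated probability, the $u_j$ are distinct and so are the $v_j$. Join the prefix tree of the $u_j$ to the reversed prefix tree of the reversed $v_j$, identifying the two leaves belonging to each example. This automaton is deterministic in both directions and has one final state. Its left-linear grammar is reversible and has exactly the given structural descriptions. RC returns the least set of structural descriptions of a reversible grammar that contains the sample [17, Theorem 18]. Q.E.D.

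### 6.2 Parity with Noise

The following is the construction of Kearns et al. [12], written as a grammar.

**Proposition 17** *If Theorem 3 held for all bounded weightings without smoothing, parity with noise rate $1/4$ could be learned in polynomial time.*

*Proof.* For a secret $s\in\{0,1\}^m$, take the useful productions among

$$A_{0,0}\to c,\qquad A_{i,\,j\oplus s_ix}\to A_{i-1,j}\,x,\qquad C\to A_{m,j}\,y\qquad(j,x,y\in\{0,1\}),$$

with start symbol $C$. This grammar is invertible. Weight each production by the probability that it is used for a noisy parity example $(x_1\cdots x_m,y)$. The partial parities form a Markov chain, so these weights reproduce the distribution of examples. The shape of the tree is fixed and known.

Given a hypothesis within total variation $1/40$, let $h(x)$ be its more probable label for $x$. Each $x$ with a wrong value contributes at least $2^{-m}/4$ to the distance. So $h$ is wrong on at most $1/10$ of the inputs. Each bit $s_i$ is then recovered by a majority vote of $h(x)\oplus h(x')$, where $x$ is uniform and $x'$ is $x$ with its $i$-th bit changed. Q.E.D.

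## 7 Concluding Remarks

We have shown that, after a slight perturbation of the weights, positive structural examples suffice to learn any invertible grammar in polynomial time and without overgeneralization. The degree of our polynomial is large, and we do not claim that the algorithm is practical. The proof depends on each subtree having a single state. It gives no polynomial bound in the size of a non-invertible grammar.

We close with related work. Fernau [8] extended the reversible method to further subclasses of tree languages. All context-free structures can be learned in polynomial time with structural membership queries, combined with equivalence queries [16] or a representative sample [2]. Fisman, Nitay and Ziv-Ukelson [9] treat probabilistic grammars with structural queries.

The closest work without queries is that of Carrasco, Oncina and Calera-Rubio [3], who identify stochastic deterministic tree automata in the limit without a polynomial sample bound. Clark and Thollard [7] obtain polynomial bounds for deterministic string automata under a distinguishability assumption. Clark [5] does so for unambiguous NTS grammars, from strings, under further distributional assumptions. Parley, Cagnetta and Wyart [14] use context statistics to learn layered grammars with random productions. Partially bracketed examples have been treated by reestimation [15] and by genetic search [18].

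Merging states by their context statistics is the method of [3, 7]. Smoothing the distribution in order to learn an arbitrary target follows Kalai, Samorodnitsky and Teng [11]. The factors $\rho$ are the bottom-up parameters of Clark and Fijalkow [6], who also use anchors; theirs are terminals assumed to exist, whereas ours are constructed by the learner. The renormalization in Theorem 13 is as in Chi [4]. The new ingredients are the variance argument of Lemmas 5 and 6 and its use in resolving states through tags.
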